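\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{On Nearly Matched Metrics: Minimum Distance Decoding within a Constant Number of Bits of Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that every discrete memoryless channel with equal input and output alphabets has a metric on its alphabet for which minimum distance decoding, with distances added over the coordinates, comes within 3 bits of capacity. The letters can also be placed in a Euclidean space so that nearest neighbor decoding comes within 9 bits of capacity. They can be labelled by binary words so that minimum Hamming distance decoding comes within 12 bits of the mutual information of a uniform input. None of the constants depends on the channel or on the size of the alphabet. The constant 3 is the best possible for ordinary random coding with a prescribed input distribution. For Euclidean and Hamming distances ordinary random coding loses an unbounded number of bits, and the constant gap is obtained with superposition codes of many layers.
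\end{abstract}

\section{Introduction}
Firer and Walker \cite{fw} study a question that goes back to Massey: when is maximum likelihood decoding the same as minimum distance decoding for some metric? They give a channel on three letters with no such metric, and conjecture that the binary asymmetric channel has one at every block length. Poplawski \cite{pop} proved the conjecture for a weak form of matching, and Qureshi \cite{qur} proved it in full.

These metrics are built anew for each block length. Their triangle inequality is obtained by squeezing all distances into a short interval. The Hamming and Lee metrics are of a different kind: they are fixed once on the alphabet and added over the coordinates. Squeezing such a metric on the alphabet changes its decoder, so the triangle inequality is a real constraint. S\'eguin \cite{seg} characterized the channels matched to an additive metric, and even the binary asymmetric channel is not among them unless it is symmetric.

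D'Oliveira and Firer \cite{df1} showed that every finite metric has the same decoder as a subset of a Hamming cube. This applies only to channels that already have a matched metric, and the embedding of the words need not act letter by letter. In \cite{df2} they ask how much is lost when the decoder of a channel is replaced by one from a more convenient class.

We measure the loss in rate, as in the theory of mismatched decoding \cite{mono}, and show that it is bounded by an absolute constant. For every memoryless channel of capacity $C$ on an alphabet of $N$ letters:
\begin{enumerate}
\item some additive metric achieves $C-3$ bits;
\item some placement of the letters in Euclidean space achieves $C-9$ bits;
\item some binary labelling of the letters, decoded in the Hamming metric, achieves $C-12$ bits if capacity is attained by a uniform input on a subset of the alphabet, and $C-12-\log_2(1+\ln N)$ bits in general.
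\end{enumerate}
The difficulty is that one point, or one label, must represent a letter both when it is sent and when it is received. The bounds have content when the capacity is large, and they can also be applied to blocks of $k$ letters, which divides the constants by $k$. We know of no earlier bound on these losses that is independent of the channel.

Section II constructs the three distances from an arbitrary probability distribution on pairs. Section III relates them to rates and proves the coding theorem on which 2) and 3) rest. Section IV deduces the three statements. Section V shows that 3 is sharp for ordinary random coding with a prescribed input, and that ordinary random coding cannot give 2) or 3).

\section{Dominating metrics}
Let $X$ be a set of $N\ge2$ elements. Logarithms are to base 2, and $D$ denotes relative entropy. Fix a probability distribution $J$ on $X^2$, with marginals $P,Q$ and mutual information $I(J)=D(J\|P\times Q)$. Put
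$$
\mu=\frac{P+Q}{2},\qquad b(x,y)=\frac{J(x,y)+J(y,x)}{\mu(x)\mu(y)},
$$
with $b=0$ where the denominator vanishes. Let $\kappa=D(P\|\mu)+D(Q\|\mu)\ge0$. Then
\begin{equation}\label{eq:b}
\E_{\mu\times\mu}b=2,\qquad \E_J\log b\ge I(J)+\kappa .
\end{equation}

\begin{theorem}\label{th:green}
There is a metric $d$ on $X$ such that every distribution $V$ on $X^2$ with marginals $P,Q$ and $\E_Vd\le\E_Jd$ satisfies $I(V)\ge I(J)-3$.
\end{theorem}
\begin{IEEEproof}
On the support of $\mu$, the matrix $\Gamma(x,y)=b(x,y)\mu(y)/2$ is stochastic and reversible with respect to $\mu$. Using matrix powers, let
$$
g(x,y)=\frac1{\mu(y)}\sum_{k\ge0}2^{-k-1}\Gamma^k(x,y).
$$
Then $g$ is symmetric and $\E_{\mu\times\mu}g=1$. The terms $k=1$ and $k=3$ give $g>b/8$ wherever $b>0$.

Let $F(x,y)=\E\,2^{-\tau}$, where $\tau\ge0$ is the first time at which the chain $\Gamma$ started at $x$ is at $y$. The strong Markov property gives $g(x,y)=F(x,y)g(y,y)$ and $F(x,z)\ge F(x,y)F(y,z)$. Also $F(x,x)=1$, and $F(x,y)\le1/2$ for $x\ne y$. Hence
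$$
d_0(x,y)=-\tfrac12\log\bigl(F(x,y)F(y,x)\bigr)
$$
is a metric, possibly with infinite values. Put each letter outside the support of $\mu$ at infinite distance from all other letters. For $t>0$ the function $d=\min(d_0,t)$ is a metric on $X$.

On the support of $\mu$ let
$$
g_t(x,y)=\sqrt{g(x,x)g(y,y)}\;2^{-d(x,y)}.
$$
It tends to $g$ as $t\to\infty$. By (\ref{eq:b}) and the strict inequality $g>b/8$, we can fix $t$ so that
$$
\E_J\log g_t-\log\E_{\mu\times\mu}g_t\ge I(J)+\kappa-3 .
$$
For $V$ as in the statement, $\E_V\log g_t\ge\E_J\log g_t$, because $V$ and $J$ have the same marginals. By Jensen's inequality,
$$
\E_V\log g_t-\log\E_{\mu\times\mu}g_t\le D(V\|\mu\times\mu)=I(V)+\kappa .
$$
The last three inequalities give the claim.
\end{IEEEproof}

\begin{remark}
The distance $d_0$ is a known object. It is a symmetrized Green metric \cite{bb} of a killed random walk; see also \cite{che}.
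\end{remark}

From now on, powers of and inequalities between functions on $X^2$ are taken entry by entry. For $K:X^2\to[0,\infty)$ positive on the support of $J$, define
$$
\Theta_J(K)=\E_J\log K^{3/2}-\log\E_{P\times Q}K^{3/2}.
$$

\begin{theorem}\label{th:psd}
There is a positive semidefinite matrix $K$ on $X$ with
$$
K\ge b^{2/3},\quad \E_{\mu\times\mu}K^{3/2}\le4,\quad \E_{P\times Q}K^{3/2}\le 8 .
$$
In particular $\Theta_J(K)\ge I(J)-3$.
\end{theorem}
\begin{IEEEproof}
We work on the support of $\mu$ and extend $K$ by zero. Give the symmetric matrices the inner product $\langle F,F'\rangle=\E_{\mu\times\mu}FF'$. The cone of positive semidefinite matrices and the cone of nonnegative matrices are both self-dual for it.

Let $K$ minimize the differentiable convex function $\frac23\E_{\mu\times\mu}|K|^{3/2}$ among positive semidefinite matrices with $K\ge b^{2/3}$. A large multiple of the identity plus the all-ones matrix satisfies both constraints strictly. So the Karush--Kuhn--Tucker conditions give
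$$
K^{1/2}=Z+M,\quad \langle Z,K\rangle=0,\quad \langle M,K-b^{2/3}\rangle=0,
$$
with $Z$ positive semidefinite and $M\ge0$.

Write $\omega=\E_{\mu\times\mu}K^{3/2}$. For real $z$ and $m\ge0$,
$$
(z+m)^3-z^3=3m(z+m/2)^2+m^3/4\ge m^3/4 .
$$
By the Schur product theorem the entrywise cube $Z^3$ is positive semidefinite, so $\E_{\mu\times\mu}Z^3\ge0$. Therefore $\E_{\mu\times\mu}M^3\le4\omega$. H\"older's inequality and (\ref{eq:b}) give
$$
\omega=\langle Z+M,K\rangle=\langle M,b^{2/3}\rangle\le(4\omega)^{1/3}\,2^{2/3},
$$
that is, $\omega\le4$.

Since $K$ is symmetric and nonnegative, expanding $\mu\times\mu$ gives $\E_{P\times Q}K^{3/2}\le2\omega$. The bound on $\Theta_J(K)$ follows from (\ref{eq:b}).
\end{IEEEproof}

\begin{remark}
The duality is of the kind used in the majorant problem of Hardy and Littlewood \cite{hl}. The exponent matters. The angle between a positive semidefinite matrix and a nonnegative one can be arbitrarily close to $\pi$ \cite{gs}, so a nonnegative symmetric matrix need not have a positive semidefinite majorant of comparable $L^2$ norm.
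\end{remark}

Let $d_H$ denote the Hamming distance.

\begin{theorem}\label{th:cut}
Suppose $P$ is uniform on a set $A\subset X$. There are an injective map $\beta:X\to\{0,1\}^m$, with $m=O(N^{4/3}\log N)$, and numbers $c_0,c_1>0$ such that
$$
K_\beta(x,y)=c_0-c_1\,d_H(\beta(x),\beta(y))
$$
is nonnegative, is positive on the support of $J$, and satisfies $\Theta_J(K_\beta)\ge I(J)-6.7$.
\end{theorem}
\begin{IEEEproof}
Let $a=|A|$ and $v=(8a)^{2/3}$, and note that $\mu\ge1/(2a)$ on $A$. Write the matrix of Theorem \ref{th:psd} as $K(x,y)=\phi(x)\cdot\phi(y)$. Take orthonormal vectors $e_x$, $x\in X$, orthogonal to all values of $\phi$. Put $\theta_x=1+K(x,x)/v$ for $x\in A$ and $\theta_x=1$ otherwise. Define unit vectors
\begin{align*}
u_x&=\frac{\phi(x)+\sqrt v\,e_x}{\sqrt{v\theta_x}}&&(x\in A),\\
u_y&=\frac1v\sum_{x\in A}b(x,y)^{2/3}e_x+\gamma_ye_y&&(y\notin A).
\end{align*}
A suitable $\gamma_y$ exists: we have $\sum_{x\in A}b(x,y)\le4a$, so the first term of $u_y$ has length at most $(4a)^{2/3}/v<1$.

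The products $\rho(x,y)=u_x\cdot u_y$ lie in $[0,1]$. For $x\in A$ and all $y$,
$$
v\rho(x,y)\ge \frac{b(x,y)^{2/3}}{\sqrt{\theta_x\theta_y}} .
$$
For $x\in A$ and $y\ne x$ we also have $v\rho(x,y)\le K(x,y)$. Hence
\begin{equation}\label{eq:up}
\E_{P\times Q}(v\rho)^{3/2}\le8+v^{3/2}/a=16 .
\end{equation}
Next,
$$
\sum_{x\in A}\mu(x)K(x,x)^{3/2}\le2a\,\E_{\mu\times\mu}K^{3/2}\le v^{3/2},
$$
so $\E_\mu\theta\le2$. With (\ref{eq:b}) this gives
\begin{equation}\label{eq:low}
\E_J\log(v\rho)^{3/2}\ge I(J)-\tfrac32\E_\mu\log\theta\ge I(J)-\tfrac32 .
\end{equation}

Let the first $\lceil\log N\rceil$ bits of $\beta(x)$ be a binary name of $x$. Let the other bits be the signs of $\xi\cdot u_x$ for independent standard Gaussian vectors $\xi$; this is the hyperplane rounding of \cite{gw}. One such bit separates $x$ from $y$ with probability $\arccos(\rho(x,y))/\pi$. By Hoeffding's inequality and a union bound, for some $m=O(v^2\log N)$ there is an outcome in which all pairs satisfy
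$$
\Bigl|1-\frac{2d_H(\beta(x),\beta(y))}{m}-\frac2\pi\arcsin\rho(x,y)\Bigr|\le\frac1{\pi v}.
$$
Put $K_\beta=\frac{\pi v}{2}(1-2d_H/m)+\frac12$. Since $\rho\le\arcsin\rho\le\frac\pi2\rho$,
$$
v\rho\le K_\beta\le\tfrac\pi2v\rho+1 .
$$
By (\ref{eq:up}), the norm of $K_\beta$ in $L^{3/2}(P\times Q)$ is at most $\frac\pi2\,16^{2/3}+1<11$. Now use (\ref{eq:low}) and $\frac32+\frac32\log11<6.7$.
\end{IEEEproof}

\section{Information-theoretic context}
Let $W$ be a memoryless channel on $X$, where $W(y|x)$ is the probability that $y$ is received when $x$ is sent. An input distribution $P$ determines $J(x,y)=P(x)W(y|x)$. We write $I(P,W)=I(J)$ and $C(W)=\max_PI(P,W)$. As in \cite{fw}, $W$ is called \emph{reasonable} if $W(y|y)>W(y|x)$ for all $x\ne y$. We do not assume this.

\begin{definition}
Let $\delta:X^2\to\mathbb R$. The $\delta$-decoder succeeds on the received word $y\in X^n$ if the sent codeword is the only codeword $x$ that minimizes $\sum_i\delta(x_i,y_i)$. We write $C_\delta(W)$ for the supremum of the rates of code sequences whose average probability of failure tends to zero.
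\end{definition}

The number $C_\delta(W)$ does not change when $\delta$ is multiplied by a positive constant, or when a function of $y$ is added to it. Nor does it change when a function of $x$ is added. To see this, keep the better half of a good code, and then keep the codewords of its most frequent composition. This costs no rate in the limit, and the added function now has the same sum on all codewords.

We use one standard result \cite{ck,hui}. For every $P$ we have $C_\delta(W)\ge\LM(P,\delta)$, where
$$
\LM(P,\delta)=\min\{I(V):\ \E_V\delta\le\E_J\delta\}
$$
and $V$ ranges over the distributions with the same marginals as $J$. This is also the largest rate achieved by the ensemble of independently drawn codewords of composition $P$ \cite{mkls}. We call that ensemble \emph{ordinary random coding}.

Some loss is unavoidable, whatever the code. Let $X=\mathbb Z_3$ and let the channel add 1 to every letter, so that $C(W)=\log3$. For every metric $d$ and all letters $a,a'$,
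$$
d(a',a+1)+d(a,a'+1)\le d(a,a+1)+d(a',a'+1).
$$
Indeed, if $a\ne a'$ we may take $a'=a+1$, and this is the triangle inequality. Summing over the coordinates shows that two different codewords cannot both be decoded successfully. So $C_d(W)=0$ for every metric $d$. The same argument, for the binary channel that swaps its letters, shows a loss of one bit for squared Euclidean distances. These two channels are not reasonable.

The next theorem turns Theorems \ref{th:psd} and \ref{th:cut} into rates. Ordinary random coding achieves $\Theta_J(K)$ when the decoder maximizes the sum of $\log K(x_i,y_i)$. We show that almost the same rate is possible when it maximizes the sum of $K(x_i,y_i)$ itself.

\begin{theorem}\label{th:layer}
Let $P$ be any input distribution, and let $K:X^2\to[0,\infty)$ be positive on the support of $J$. Then
$$
C_{-K}(W)\ge\Theta_J(K)-5.3 .
$$
\end{theorem}
\begin{IEEEproof}
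Scale $K$ so that $\E_{P\times Q}K^{3/2}=1/4$. Define nonnegative functions $K_j$ by $K_0=K$ and
\begin{equation}\label{eq:rec}
2^{4K_j}-1=\tfrac18\bigl(2^{K_{j-1}}-1\bigr).
\end{equation}
Fix $L$ and rates $R_1,\dots,R_L\ge0$. Put $s_j=4^{1-j}$ and $\sigma_j=\sum_{l=1}^jR_l/s_l$.

\emph{The code.} The messages are the leaves of a tree whose root has height $L$. A vertex of height $j\ge1$ has $\lfloor2^{nR_j}\rfloor$ children. A vertex $u$ of height $j$ carries, for each position $i\le n$, a list $u(i)$ of $8^j$ letters.

At the root, all entries of all lists are independent with law $P$. For a child $w$ of $u$, cut $u(i)$ into eight consecutive blocks of equal length, and let $w(i)$ be a uniformly chosen block. All these choices are independent. The lists at a leaf have one entry each and form its codeword.

\emph{A moment bound.} Fix $y\in X^n$, and call $\sum_iK(x_i,y_i)$ the score of the codeword $x$. Let $Z_u$ be the largest score of a leaf below $u$. For a list $\ell$ and a letter $z$, put
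$$
\Phi_j(\ell,z)=1+\sum_{x\in\ell}\bigl(2^{4K_j(x,z)}-1\bigr),
$$
counting entries with multiplicity. We claim that, given the lists at a vertex $u$ of height $j$,
\begin{equation}\label{eq:mom}
\E\,2^{s_jZ_u}\le2^{ns_j\sigma_j}\prod_i\Phi_j(u(i),y_i).
\end{equation}

For $j=0$ this is an equality. For $j\ge1$, bound the maximum over the children $w$ by a sum. Since $s_j=s_{j-1}/4$, Jensen's inequality and induction give
\begin{align*}
\E\,2^{s_jZ_u}&\le2^{nR_j}\,\E\Bigl[\bigl(\E[2^{s_{j-1}Z_w}\mid \text{lists at }w]\bigr)^{1/4}\Bigr]\\
&\le2^{ns_j\sigma_j}\prod_i\E\,\Phi_{j-1}(w(i),y_i)^{1/4}.
\end{align*}
The function $t\mapsto(1+t)^{1/4}-1$ is concave and vanishes at 0, so it is subadditive on $[0,\infty)$. Thus
$$
\Phi_{j-1}(w(i),y_i)^{1/4}\le1+\sum_{x\in w(i)}\bigl(2^{K_{j-1}(x,y_i)}-1\bigr).
$$
Each entry of $u(i)$ is kept in $w(i)$ with probability $1/8$. By (\ref{eq:rec}), the mean of the right side is $\Phi_j(u(i),y_i)$. This proves (\ref{eq:mom}).

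\emph{The probability of failure.} Fix the sent leaf, and let $y$ be the received word. The score of the sent codeword, divided by $n$, tends to $\E_JK$ in probability.

Let $u$ be the ancestor of height $j$ of the sent leaf. Let $Z'$ be the largest score among the leaves whose last common ancestor with the sent leaf is $u$. If $R_j=0$, there are no such leaves. Otherwise, condition on $y$ and on the lists along the path to the sent leaf. The other children of $u$ and their descendants are generated by independent choices, so the proof of (\ref{eq:mom}) gives the same bound for $Z'$.

Apply Markov's inequality, and use $\log\Phi_j(\ell,z)\le4\sum_{x\in\ell}K_j(x,z)$. For each $\varepsilon>0$, with probability tending to one,
$$
\frac{Z'}n\le\sigma_j+\frac{4^j}{n}\sum_i\sum_{x\in u(i)}K_j(x,y_i)+\varepsilon .
$$
One entry of $u(i)$ is the sent letter. The other $8^j-1$ entries have law $P$ and are independent of $y_i$. Different positions are independent. Put
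$$
\Delta_j=\E_JK-4^j\,\E_JK_j-32^j\,\E_{P\times Q}K_j .
$$
By the law of large numbers, the probability of failure, averaged over the random code, tends to zero provided that
\begin{equation}\label{eq:cond}
\sigma_j<\Delta_j\quad\text{whenever }R_j>0 .
\end{equation}

\emph{The rates.} Let $S_0=0$ and $S_j=\max(0,\Delta_1,\dots,\Delta_j)$. For $0<\eta<1$ take $R_j=(1-\eta)s_j(S_j-S_{j-1})$, so that $\sigma_j=(1-\eta)S_j$. If $R_j>0$, then $S_j=\Delta_j>0$, so (\ref{eq:cond}) holds. Summation by parts gives
$$
\frac{1}{1-\eta}\sum_{j=1}^LR_j\ge\sum_{j=1}^L(s_j-s_{j+1})S_j\ge3\sum_{j=1}^L4^{-j}\Delta_j .
$$
Let $\eta\to0$ and $L\to\infty$. Then
$$
C_{-K}(W)\ge\E_J\Bigl[K-3\sum_{j\ge1}K_j\Bigr]-\E_{P\times Q}\Bigl[3\sum_{j\ge1}8^jK_j\Bigr].
$$
By Lemma \ref{le:num} of the Appendix, both series converge and the right side is at least
$$
\E_J\log K^{3/2}-\tfrac53-\tfrac64-\tfrac19 .
$$
With our scaling $\E_J\log K^{3/2}=\Theta_J(K)-2$. Finally, $2+\frac53+\frac64+\frac19<5.3$.
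\end{IEEEproof}

\begin{remark}
Lapidoth \cite{lap} found that structured random codes can exceed $\LM$. Superposition codes were used for this purpose in \cite{sb,smg}. The iterated fractional moments in (\ref{eq:mom}) are familiar from the study of Derrida's generalized random energy model \cite{der}. What is added here is the choice of layers, as nested lists of independent letters with geometric exponents, and the proof that their total loss is bounded.
\end{remark}

\section{Every memoryless channel has nearly matched metrics}
\begin{theorem}\label{th:main}
Let $W$ be a memoryless channel with input and output alphabet $X$, where $|X|=N$, and let $P$ be an input distribution.
\begin{enumerate}
\item There is a metric $d$ on $X$ with
$$C_d(W)\ge\LM(P,d)\ge I(P,W)-3.$$
\item There is an injective $\phi:X\to\mathbb R^N$ such that $\delta(x,y)=\|\phi(x)-\phi(y)\|^2$ satisfies
$$C_\delta(W)\ge I(P,W)-9.$$
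\item If $P$ is uniform on a subset of $X$, there is an injective $\beta:X\to\{0,1\}^m$, with $m=O(N^{4/3}\log N)$, such that $d(x,y)=d_H(\beta(x),\beta(y))$ satisfies
$$C_d(W)\ge I(P,W)-12.$$
The subset can always be chosen so that $I(P,W)\ge C(W)-\log(1+\ln N)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part 1) is Theorem \ref{th:green} together with the definition of $\LM$.

For 2), take $K$ from Theorem \ref{th:psd} and add a small positive multiple of the identity. The result $K'$ is positive definite and has $\Theta_J(K')\ge I(P,W)-3.7$. Write $K'(x,y)=\phi(x)\cdot\phi(y)$ with linearly independent vectors $\phi(x)\in\mathbb R^N$. Then
$$\delta(x,y)=-2K'(x,y)+K'(x,x)+K'(y,y),$$
so $C_\delta(W)=C_{-K'}(W)$. Apply Theorem \ref{th:layer}.

For 3), take $\beta$ from Theorem \ref{th:cut}. The $d$-decoder is the $(-K_\beta)$-decoder, so Theorem \ref{th:layer} bounds the loss by $6.7+5.3=12$.

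It remains to choose the subset. Let $P^*$ attain capacity, with output law $Q^*$ and masses $p_1\ge\dots\ge p_N$. Since $\sum_{a\le N}1/a\le1+\ln N$, some $a$ has $ap_a\ge1/(1+\ln N)$. Let $P$ be uniform on the $a$ heaviest letters. On the support of $P^*$ we have $D(W(\cdot|x)\|Q^*)=C(W)$, and therefore
\begin{align*}
C(W)-I(P,W)&=D(Q\|Q^*)\le D(P\|P^*)\\
&\le\log(1+\ln N).
\end{align*}
\end{IEEEproof}

\begin{remark}
If $X$ is a finite field, the noise is additive and $P$ is uniform, then the metric in 1) is translation invariant and linear codes suffice. Indeed, $g_t(x,x)$ is then constant. Markov's inequality for $\prod_ig_t(0,z_i)$ shows that the ball of radius $n(\E_Jd+\varepsilon)$ occupies a fraction at most $2^{-n(C(W)-3-\varepsilon)}$ of $X^n$. At any rate below $C(W)-3-\varepsilon$, a random parity check matrix therefore gives the noise, with high probability, a syndrome shared by no other word of this ball. So minimum weight syndrome decoding comes within 3 bits of capacity.
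\end{remark}

\section{Limits of ordinary random coding}
First we show that the constant in Theorem \ref{th:green} is exact.

\begin{theorem}
For every $\varepsilon>0$ there is a reasonable channel $W$, with capacity attained by the uniform input $P$, such that $\LM(P,d)\le C(W)-3+\varepsilon$ for every metric $d$.
\end{theorem}
\begin{IEEEproof}
Let $\nu$ take the value $l$ with probability $2^{-l-1}$ for $0\le l<r$, and the value $r+1$ with probability $2^{-r}$. Then $\E\nu=1$, and $H(\nu)\to2$ as $r\to\infty$.

Free groups are residually finite. So there is a finite group $X$ with elements $z_1,\dots,z_k$ such that distinct reduced words of length at most $r+1$ in the $z_i^{\pm1}$ have distinct values. Let $Z$ equal each $z_i$ with probability $1/(k+2)$, and the identity with probability $2/(k+2)$. The channel $x\mapsto xZ$ is reasonable. Its capacity is $\log N-H(Z)$, attained by the uniform input.

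Take independent copies $Z_l$ of $Z$ and fair signs $\epsilon_l$, all independent of each other and of $\nu$. Let $Z'=Z_1^{\epsilon_1}\cdots Z_\nu^{\epsilon_\nu}$, and let $V$ be the law of $(x,xZ')$ for an independent uniform $x$. Its marginals are uniform. Each step of the path from $x$ to $xZ'$ starts at a uniform point, so by the symmetry of $d$ it has mean length $\E_Jd$. The triangle inequality gives $\E_Vd\le\E\nu\cdot\E_Jd=\E_Jd$.

The sequence $(\nu,\epsilon_1,Z_1,\dots,\epsilon_\nu,Z_\nu)$ has entropy $H(\nu)+1+H(Z)$. It can be read from $Z'$ when $Z_1,\dots,Z_\nu$ are distinct and differ from the identity, which fails with probability $O(r^2/k)$. By Fano's inequality, for fixed $r$ and $k\to\infty$,
$$
I(V)=\log N-H(Z')\le C(W)-H(\nu)-1+o(1).
$$
Take $r$, and then $k$, large.
\end{IEEEproof}

Next we show that ordinary random coding cannot replace the codes of Theorem \ref{th:layer}, even if the input distribution is free. Hamming distance is a squared Euclidean distance, so binary labellings are covered too.

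\begin{theorem}
For every $c>0$ there is a reasonable additive noise channel $W$ such that $\LM(P,\delta)<C(W)-c$ for every $P$ and every $\delta$ of the form $\|\phi(x)-\phi(y)\|^2$.
\end{theorem}
\begin{IEEEproof}
Let $p$ be a large prime, $X=\mathbb F_p^2$ and $N=p^2$. Let $B(x,y)=1/p$ if $y-x\in\{(t,t^2):t\in\mathbb F_p\}$, and $B(x,y)=0$ otherwise. Let $U$ be the matrix with all entries $1/N$. By the evaluation of quadratic Gauss sums, $B-U$ has operator norm $\lambda=p^{-1/2}$. Take $W=(\Id+B+U)/3$, with rows indexed by the sent letter.

Suppose that $\LM(P,\delta)\ge C(W)-c$. Then
$$\log N-H(Q)=C(W)-I(P,W)\le c.$$
Let $S=\{x:P(x)\ge1/(2N)\}$ and $\alpha=|S|/N$. We have $Q(S)\ge P(S)/3\ge1/6$, and data processing gives $\log N-H(Q)\ge Q(S)\log(1/\alpha)-1$. Hence $\alpha\ge2^{-6(c+1)}$. All estimates below depend only on $c$.

Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $S$ and have zero sum. Put
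$$
V=J+\frac1{12N}\,\Pi(\lambda\,\Id-B)\Pi .
$$
The marginals of $V$ and $J$ agree. Since $\Pi U\Pi=0$, the quadratic form of $V-J$ is nonnegative. Applying it to each coordinate of $\phi$ gives $\E_V\delta\le\E_J\delta$.

Let $r_x,r'_y\in[0,1]$ be the row and column sums of the restriction of $B$ to $S^2$, and let $e$ be its total sum. The norm bound gives $\bigl|e/|S|-\alpha\bigr|\le\lambda$. On $S^2$ we have $12N(V-J)=\lambda\,\Id-B+F$, where
$$
F(x,y)=\frac{r_x+r'_y-\lambda}{|S|}-\frac e{|S|^2}.
$$
For large $p$ this lies between $-2/N$ and $2/(\alpha N)$. On $S^2$ we also have $J\ge(\Id+B+U)/(6N)$, and elsewhere $V=J$. It follows that $0\le V\le(1+1/\alpha)J$. In particular $V$ is a probability distribution, and
$$
I(V)\le I(J)+\E_V\log W-\E_J\log W+\log(1+1/\alpha).
$$

Let $\chi$ equal 2 on the diagonal, 1 on the rest of the support of $B$, and 0 elsewhere. Then $\log W=(\chi-2)\log p+O(1)$. The support of $\chi$ has $Np$ elements, so
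$$
\E_J\chi-\E_V\chi\ge\frac{e-2\lambda|S|-4p/\alpha}{12N}=\frac{\alpha^2}{12}-o(1).
$$
Thus $I(V)\le C(W)-(\alpha^2/12-o(1))\log p+O(1)$. For large $p$ this contradicts $\LM(P,\delta)\ge C(W)-c$.
\end{IEEEproof}

Two questions remain open. For additive metrics and unrestricted codes, the worst gap to capacity lies between $\log3$ and $3$, and we have not determined it; nor have we optimized the constants 9 and 12. We also do not know whether Hamming labellings come within a constant of capacity when no uniform input does.

\appendices
\section{A numerical lemma}
For $t\ge0$ let $\psi(t)=\log\frac{7+2^t}{8}$. Put $t_0=t$ and $t_j=\psi(t_{j-1})/4$, which is the recursion (\ref{eq:rec}).

\begin{lemma}\label{le:num}
The series in
$$
G(t)=t-3\sum_{j\ge1}t_j,\qquad\Lambda(t)=3\sum_{j\ge1}8^jt_j
$$
converge, and
$$
G(t)\ge\tfrac32\log(t+2)-\tfrac53,\qquad\Lambda(t)\le6t^{3/2}+\tfrac19 .
$$
\end{lemma}
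\begin{IEEEproof}
The function $\psi$ is convex, with $\psi(0)=0$, $\psi(1/2)<1/12$ and $\psi(3)<1$. The difference $t-\psi(t)=3-\log(1+7\cdot2^{-t})$ increases from 0 to 3.

Let $t\le3$. Convexity gives $t_1\le t/12\le1/4$, and $t_{j+1}\le t_j/24$ for $j\ge1$. Hence $G(t)\ge\frac{17}{23}t\ge0.73\,t$ and $\Lambda(t)\le3t$. The tangent at $t=1$ gives $\frac32\log(t+2)\le\frac53+0.73\,t$. The inequality of arithmetic and geometric means gives $3t\le6t^{3/2}+\frac19$. So both bounds hold.

For $t>3$ we use induction on the first $j$ with $t_j\le3$, which exists because $t_j\le4^{-j}t$. Writing $\psi=\psi(t)$, we have
$$
G(t)=t-\psi+G(\psi/4),\qquad\Lambda(t)=6\psi+8\Lambda(\psi/4).
$$
Since $\psi/4+2\ge(t+5)/4$, induction gives
$$
G(t)\ge\tfrac32\log(t+5)-\log(1+7\cdot2^{-t})-\tfrac53 .
$$
The bound on $G$ follows, because for $t\ge3$
$$
1+7\cdot2^{-t}\le1+\frac{9}{2(t+2)}\le\Bigl(\frac{t+5}{t+2}\Bigr)^{3/2}.
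$$

For $\Lambda$ we prove the stronger bound $\Lambda(t)\le6t^{3/2}-6t$ for $t>3$. If $\psi/4\le3$, then $\Lambda(t)\le12\psi\le12(t-2)$, and it suffices to note that $3t\le t^{3/2}+4$. If $\psi/4>3$, induction gives $\Lambda(t)\le6\psi^{3/2}-6\psi$. This is at most $6t^{3/2}-6t$, since $1\le\psi\le t$.
\end{IEEEproof}

\end{document}
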